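# On exact bounds for diagonal sections of Markov products of copulas with several prescribed values

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a bivariate copula $C$ let $\Psi(C)=C^T*C$. Drnovšek, Kokol Bukovšek and Stopar found formulas in radicals for the exact bounds of the diagonal section of $\Psi(C)$ when one of its values is prescribed. We show that such formulas exist for two prescribed values and for no larger number. For two values we determine both exact bounds; they have degree at most four over the data. For three values we give an explicit rational example whose exact upper bound has Galois group $S_5$. For every $n\ge3$ there are $n$ rational values at rational points for which the exact upper bound at a further rational point has degree $N\ge5\cdot2^{n-3}$ and Galois group $S_N$. Positive semidefiniteness of the mass matrix also stops giving the exact bounds at three prescribed values.

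## 1. Introduction

The dependence structure of a continuous random pair is described by its copula $C$. Chatterjee's rank correlation $\xi$ [6, 7] measures to what extent the second variable is a function of the first. Fuchs [9] showed that it is determined by the diagonal section of the Markov product $\Psi(C)=C^T*C$, namely
$$\xi(C)=6\int_0^1\Psi(C)(u,u)\,du-2,$$
and that this diagonal section always dominates $u^2$.

Drnovšek, Kokol Bukovšek and Stopar [8] determined the exact lower and upper bound for the diagonal section when one of its values is known. Their bounds consist of quadratic and square-root functions and are derived from the positive semidefiniteness of a matrix. They observed that the bound for two known values is not obtained by combining the bounds for each value, and left this case open. They also asked whether every checkerboard copula with a positive semidefinite mass matrix lies in the range of $\Psi$.

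In this paper we determine how far their results extend. We solve the problem for two prescribed values, where the bounds are still expressible by radicals (Theorem 3.5). For three values this is no longer true. If the diagonal section takes the values $\frac1{18},\frac5{18},\frac{13}{36}$ at the points $\frac16,\frac13,\frac12$, then its exact upper bound at $\frac5{12}$ has Galois group $S_5$ (Proposition 5.2). With more values the degree of the upper bound can grow exponentially, with the full symmetric group as Galois group (Theorem 5.5). The matrix method has the same threshold. We construct a positive semidefinite checkerboard copula with four diagonal values that no copula in the range of $\Psi$ takes simultaneously (Proposition 4.1).

The problem is dual to minimizing a separable quadratic function of ordered variables. Bach [2] treats such problems through stochastically ordered measures, and our Lemma 2.1 uses the same quantile coupling. Blekherman, Dey, Dunbar and Kocuk [5] proved that the semidefinite relaxation is exact for quadratics that are separable in the coordinates of the standard simplex. Ours are separable in the partial sums of these coordinates, and the analogous statement fails. The use of Galois theory to exclude closed forms in optimization goes back to Bajaj [3]; see [11, 12] for related work on other problems.

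Section 2 restates the question as a moment problem. Section 3 treats two prescribed values, Section 4 the matrix method, and Section 5 the bounds that are not expressible by radicals. Some remarks close the paper.

## 2. Preliminaries

We have
$$\Psi(C)(u,v)=\int_0^1\partial_1C(\omega,u)\,\partial_1C(\omega,v)\,d\omega .$$
Fix points $0=a_0<a_1<\dots<a_m<a_{m+1}=1$ and put $p_k=a_k-a_{k-1}$. The *mass matrix* of a copula lists the volumes of the cells of a mesh. A *checkerboard copula* has constant density on each cell.

A vector $d\in\mathbb R^m$ is *attainable* if $d_i=\Psi(C)(a_i,a_i)$ for some copula $C$ and all $i$. We denote the set of attainable vectors by $\mathcal D=\mathcal D(a_1,\dots,a_m)$. When all coordinates except $d_j$ are prescribed, the *exact bounds* at $a_j$ are the minimum and maximum of $d_j$ for which $d\in\mathcal D$.

Suppose a single value $d\in(a^2,a]$ is prescribed at $a$, and put $\sigma=\sqrt{d-a^2}$. By [8, Theorems 5.5 and 6.8], the exact lower bound at $u$ is
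$$u^2+\sigma^{-2}\Big(\big(d-au-(a-u)^+\big)^+\Big)^2,$$
and the exact upper bound is the smaller of $u$ and
$$au+(u-a)^++\tfrac12\sigma^2+\sigma\sqrt{u(a-u)^++(1-u)(u-a)^++\tfrac14\sigma^2}.$$
We call these the *one-value bounds*.

Let $\Sigma_m=\{x:0\le x_1\le\dots\le x_m\le1\}$. For $x\in\Sigma_m$ put $x_0=0$, $x_{m+1}=1$ and $\zeta_k=x_k-x_{k-1}$. A random vector $X$ in $\Sigma_m$ *represents* $d$ if $\mathbb EX_i=a_i$ and $\mathbb EX_i^2=d_i$ for all $i$. If $X$ takes finitely many values, each with positive probability, we call them its *states*.

**Lemma 2.1.** *A vector $d$ is attainable if and only if some $X$ represents it. In that case $X$ can be chosen with finitely many states, forming a chain in the coordinatewise order, and $d$ is attained by $\Psi(A)$ for a checkerboard copula $A$. The set $\mathcal D$ is compact and convex and has nonempty interior.*

*Proof.* If $\Psi(C)$ attains $d$, then $X_i(\omega)=\partial_1C(\omega,a_i)$ represents $d$.

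Conversely, let $X$ represent $d$. By Carathéodory's theorem we may assume that it has finitely many states. Replacing each $X_i$ by its quantile function preserves the moments and the order of the coordinates, and makes the states a chain. Let the states be $x^r$, with probabilities $\pi_r$. Let $A$ be the checkerboard copula with mass matrix $[\pi_r(x^r_k-x^r_{k-1})]_{rk}$. Then $\partial_1A(\omega,a_i)=x_i^r$ on the $r$-th strip, so $\Psi(A)$ attains $d$.

Thus $\mathcal D$ is the section over $(a_1,\dots,a_m)$ of the compact convex set
$$\mathcal K=\operatorname{conv}\{(x_1,\dots,x_m,x_1^2,\dots,x_m^2):x\in\Sigma_m\}.$$
This set has nonempty interior, and $(a_1,\dots,a_m)$ is interior to its projection $\Sigma_m$. Hence the section meets the interior of $\mathcal K$. ∎

Given vectors $z_1,\dots,z_{m+1}$ of a Euclidean space and real numbers $\mu_1,\dots,\mu_m$, define
$$L=\sum_kp_k|z_k|^2-\sum_i\mu_i(a_i-d_i),\qquad e_{kl}=|z_k-z_l|^2-(\mu_k+\dots+\mu_{l-1})\quad(k<l).$$
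Let $M$ be the mass matrix of a symmetric copula with diagonal values $d_i$. Its row sums are $p_k$, and $\sum_{k\le i<l}M_{kl}=a_i-d_i$. Therefore
$$L=\sum_{k,l}M_{kl}\langle z_k,z_l\rangle+\sum_{k<l}e_{kl}M_{kl}.\tag{1}$$
If $X$ represents $d$, the matrix $[\mathbb E\zeta_k\zeta_l]$ has the same two properties, so
$$L=\mathbb E\Big|\sum_k\zeta_kz_k\Big|^2+\sum_{k<l}e_{kl}\,\mathbb E\zeta_k\zeta_l.\tag{2}$$

We also use the following known results.

* **(CP)** Every entry-wise nonnegative positive semidefinite matrix of order at most four is completely positive [4]. A symmetric checkerboard copula with a completely positive mass matrix is in the range of $\Psi$ [8, Theorem 4.5].
* **(UP)** Let $\Gamma$ be an irreducible plane curve of degree $N\ge2$ over an algebraically closed field of characteristic zero. The $N$ points in which $\Gamma$ meets a generic line have Galois group $S_N$, and the local monodromy at a general tangent line is a transposition [1, Chapter III, §1].
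* **(H)** If a polynomial of degree $N$ over $\mathbb Q(\tau_1,\dots,\tau_k)$ has Galois group $S_N$, then the rational points at which its specialization is defined and has Galois group $S_N$ are dense in $\mathbb R^k$. This is a form of Hilbert's irreducibility theorem [10, Chapter 9].

## 3. Bounds for the diagonal section with two prescribed values

In this section $m=3$. We first derive inequalities that hold on $\mathcal D$. We then show that, together with the one-value bounds, they account for its whole boundary. Put $\sigma_i=\sqrt{d_i-a_i^2}$.

**Proposition 3.1.** *Every attainable $d$ satisfies*
$$\Lambda(d):=\sigma_2^2-\sigma_1^2-\sigma_3^2+\big((\sigma_2-\sigma_1-\sigma_3)^+\big)^2\le2p_2p_3 .$$

*Proof.* We use the identity behind Szegő's inequality for alternating sums,
$$x_1^2-x_2^2+x_3^2=(x_1-x_2+x_3)^2+2(x_2-x_1)(x_3-x_2).$$
Applying it to $X$ and to $\mathbb EX$ and subtracting gives
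$$2p_2p_3=\sigma_2^2-\sigma_1^2-\sigma_3^2+\operatorname{Var}(X_1-X_2+X_3)+2\,\mathbb E(X_2-X_1)(X_3-X_2).\tag{3}$$
The last term is nonnegative. The standard deviation of $X_1-X_2+X_3$ is at least $\sigma_2-\sigma_1-\sigma_3$. ∎

The remaining inequalities come from (2) with real numbers $z_k$. Write $[kl]=(z_k-z_l)^2$. Row $r$ of the following table gives a set $T_r$ of three pairs, a cone $K_r\subseteq\mathbb R^4$, and the numbers $\mu_i=\mu_i(z)$ for which $e_{kl}=0$ whenever $kl\in T_r$.

| $r$ | $T_r$ | $K_r$ | $\mu_1$ | $\mu_2$ | $\mu_3$ | signs on $K_r$ |
|---|---|---|---|---|---|---|
| 1 | 14, 24, 34 | $z_4<z_1<z_2<z_3$ | $[14]-[24]$ | $[24]-[34]$ | $[34]$ | $-,-,+$ |
| 2 | 12, 13, 14 | $z_2<z_3<z_4<z_1$ | $[12]$ | $[13]-[12]$ | $[14]-[13]$ | $+,-,-$ |
| 3 | 13, 14, 24 | $z_3<z_4<z_1<z_2$ | $[14]-[24]$ | $[13]+[24]-[14]$ | $[14]-[13]$ | $-,+,-$ |
| 4 | 13, 23, 24 | $z_3<z_4<z_1<z_2$ | $[13]-[23]$ | $[23]$ | $[24]-[23]$ | $-,+,-$ |
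| 5 | 12, 14, 34 | $z_2<z_4<z_1<z_3$ | $[12]$ | $[14]-[12]-[34]$ | $[34]$ | $+,-,+$ |
| 6 | 12, 14, 34 | $z_2=z_4<z_1<z_3$ | $[12]$ | $[14]-[12]-[34]$ | $[34]$ | $+,-,+$ |
| 7 | 12, 14, 34 | $z_2<z_4<z_1=z_3$ | $[12]$ | $[14]-[12]-[34]$ | $[34]$ | $+,-,+$ |

Each row defines a quadratic form
$$L_r(z)=\sum_{k=1}^4p_kz_k^2-\sum_{i=1}^3\mu_i(z)(a_i-d_i),$$
which we consider on the linear span $V_r$ of $K_r$. We regard Proposition 3.1 as row $0$, with signs $+,-,+$.

**Lemma 3.2.** *If $d$ is attainable, then $L_r\ge0$ on the closure of $K_r$.*

*Proof.* By (2) it suffices to check that $e_{kl}\ge0$ for $kl\notin T_r$. These numbers are as follows.

* Row 1: $e_{kl}=2(z_l-z_k)(z_l-z_4)$ for $k<l\le3$.
* Row 2: $e_{kl}=2(z_k-z_1)(z_k-z_l)$ for $2\le k<l$.
* Row 3: $e_{12}=2(z_2-z_1)(z_2-z_4)$, $e_{34}=2(z_3-z_1)(z_3-z_4)$, $e_{23}=2(z_2-z_1)(z_4-z_3)$.
* Row 4: $e_{12}=2(z_2-z_1)(z_2-z_3)$, $e_{34}=2(z_3-z_2)(z_3-z_4)$, $e_{14}=2(z_2-z_1)(z_4-z_3)$.
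* Rows 5–7: $e_{13}=2(z_3-z_1)(z_3-z_4)$, $e_{24}=2(z_2-z_1)(z_2-z_4)$, $e_{23}=[23]-\mu_2$.

All of them are nonnegative on the closure of the corresponding cone. ∎

**Definition 3.3.** A vector $d$ is *$0$-critical* if $\Lambda(d)=2p_2p_3$. For $1\le r\le7$, it is *$r$-critical* if $L_r$ is positive semidefinite on $V_r$ and its kernel is spanned by a single vector of $K_r$.

**Proposition 3.4.** *Let $d$ be a boundary point of $\mathcal D$ such that each pair $(d_i,d_k)$, $i<k$, is interior to $\mathcal D(a_i,a_k)$. Then $d$ is $r$-critical for some $r\in\{0,\dots,7\}$.*

*Proof.* Let $X$ represent $d$, with states forming a finite chain. By hypothesis $a_i^2<d_i<a_i$, so no $X_i$ is constant or $\{0,1\}$-valued.

A hyperplane supporting $\mathcal K$ at $(a,d)$ gives a nonzero polynomial
$$q(x)=q_1(x_1)+q_2(x_2)+q_3(x_3),\qquad\deg q_i\le2,$$
which is nonnegative on $\Sigma_3$ and vanishes at all states. Let $\nu_i$ be the coefficient of $x_i^2$. Then $\nu\ne0$, because $a$ is interior to $\Sigma_3$, and $d$ minimizes $\sum\nu_id_i$ on $\mathcal D$. If some $\nu_i$ were zero, the remaining two coordinates of $d$ would form a boundary pair. Hence all $\nu_i$ are nonzero.

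At every zero of $q$ in $\Sigma_3$, the coordinate $x_i$ minimizes $q_i$ on $[x_{i-1},x_{i+1}]$. If $\nu_i<0$, it is an endpoint of this interval. If $\nu_i>0$, it is the point of the interval nearest to the vertex $c_i$ of $q_i$. In the latter case $0<c_i<1$, since $p_i,p_{i+1}>0$.

The vertices of $\Sigma_3$ are $v_1=(1,1,1)$, $v_2=(0,1,1)$, $v_3=(0,0,1)$ and $v_4=(0,0,0)$. The *edge $kl$* joins $v_k$ and $v_l$. We will use repeatedly that a nonzero nonnegative polynomial of degree at most two on a segment has at most one zero, unless its zeros are the two endpoints.

The polynomial $q$ does not vanish on the whole edge 14. Otherwise $q=q_1(x_1)-q_1(x_2)+q_3(x_3)-q_3(x_2)$, so $q_1$ would be strictly decreasing and $q_3$ increasing on $[0,1]$. This would force $X_1=X_2$.

We need one more observation.

(★) *Let $1\le r\le4$, and suppose all states lie on edges from $T_r$. Suppose that $z$ is in the closure of $K_r$, that $z_4<z_1$, and that $\zeta\cdot z=0$ for all states. Then $z\in K_r$. If these equations determine $z$ up to a factor, then $d$ is $r$-critical.*

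Indeed, (2) gives $L_r(z')=\mathbb E(\zeta\cdot z')^2$ for all $z'$, so $L_r(z)=0$. If $z\notin K_r$, the table shows that $\mu(z)\ne0$ but some $\mu_i(z)=0$. By Lemma 3.2, two coordinates of $d$ then form a boundary pair, which is excluded. The last assertion follows from the formula for $L_r$.

If all $\nu_i$ are positive, $X$ is constant. If all are negative, the states are vertices. Both are excluded. The reflection $x\mapsto(1-x_3,1-x_2,1-x_1)$, $z\mapsto-(z_4,z_3,z_2,z_1)$ exchanges rows 1 and 2, exchanges rows 6 and 7, and preserves the others. Hence four sign patterns of $\nu$ remain. We write $\rho(y)=y/(1-y)$ and $\rho_i=\rho(y_i)$.

*Case $(+,-,-)$.* For fixed $x_1$, the function $q$ is strictly concave in $(x_2,x_3)$. So the states lie on the edges 12, 13 and 14. Since $c_1<1$, the vertex $v_1$ is not a zero, and each of these edges carries at most one state. Since $p_2,p_3,p_4>0$, each carries exactly one. The states are
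$$(y_1,1,1),\quad(y_2,y_2,1),\quad(y_3,y_3,y_3),$$
and $1>y_1\ge y_2\ge y_3\ge0$ because they form a chain. By (★) with $z=(1,-\rho_1,-\rho_2,-\rho_3)$, the vector $d$ is $2$-critical.

*Case $(+,+,-)$.* Since $p_3>0$, some state $x^*$ has $x_3^*=1$. It is unique by strict convexity. The other states have $x_2=x_3<1$ and lie below $x^*$.

Suppose one of them has $x_1<x_2$. It then equals $(c_1,y,y)$ with $c_1<y<1$. The point $y$ is a local, hence global, minimizer of $q_2+q_3$. Thus every zero with $x_2=x_3$ has $x_1=c_1$. Also $x_1^*=c_1$, so $X_1$ is constant, a contradiction.

The other states therefore lie on the edge 14. As $v_1$ is not a zero, there is exactly one, say $(y,y,y)$, and $y\le x_1^*<1$. The vector $z=(1,-\rho(x_1^*),-\rho(x_1^*),-\rho(y))$ lies in the closure of $K_2$ and has $\mu_2=e_{23}=0$ and $\mu_1>0$. By (2), $L_2(z)=0$. Hence $(d_1,d_3)$ is a boundary pair, and this case does not occur.

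*Case $(-,+,-)$.* The states lie on the edges 13, 14, 23 and 24. Since $0<c_2<1$, neither $v_2$ nor $v_3$ is a zero. Hence each of the edges 13, 23 and 24 carries at most one state.

Suppose there is a state inside the edge 14. It is the only state on this edge, and it is incomparable with every point of the edge 23. Since $p_2,p_3>0$, the states are
$$(y_1,y_1,1),\quad(y_2,y_2,y_2),\quad(0,y_3,y_3),\qquad1>y_1\ge y_2\ge y_3>0 .$$
By (★) with $z=(1,\rho_2/\rho_3,-\rho_1,-\rho_2)$, the vector $d$ is $3$-critical.

Suppose there is no such state. Since $X_1$ and $X_3$ are not $\{0,1\}$-valued, there are states $(y_1,y_1,1)$ and $(0,y_3,y_3)$ with $1>y_1\ge y_3>0$. The only possible further state is $(0,y_2,1)$ with $y_1\ge y_2\ge y_3$. If it is absent, put $y_2=y_1$. By (★), the vector $z=(\rho_2/\rho_1,1,-\rho_2,-\rho_3)$ lies in $K_4$. So $y_2\ne y_1$, the third state is present, and $d$ is $4$-critical.

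*Case $(+,-,+)$.* Every state has the form $x(y)=(\min\{y,c_1\},\,y,\,\max\{y,c_3\})$, where $y$ is a zero of $G(y)=q(x(y))$. The function $G$ is nonnegative, continuously differentiable and piecewise quadratic on $[0,1]$. Moreover $(X_2-X_1)(X_3-X_2)=0$.

If $c_1=c_3$, then $X_1-X_2+X_3$ is constant. By (3) and Proposition 3.1, $d$ is $0$-critical.

If $c_1<c_3$, then $G$ is strictly concave on $[c_1,c_3]$. It has no zero there, since $G'$ would vanish at such a zero. It has at most one zero on each side. So there are exactly two states, $(c_1,y,y)$ and $(y',y',c_3)$, with $y'<c_1<c_3<y$. Thus $X_i=a_i+\sigma_iZ$ for one standardized variable $Z$, and $(\sigma_1,\sigma_2,\sigma_3)$ is proportional to $(c_1-y',\,y-y',\,y-c_3)$. In particular $\sigma_2>\sigma_1+\sigma_3$. By (3), $d$ is $0$-critical.

Finally, let $c_3<c_1$. Suppose $G$ has a zero in $[c_1,1)$. Then $\nu_2+\nu_3\ge0$ and $G'(c_1)\le0$. So $G$ is strictly convex on $[c_3,c_1]$ and $G'<0$ on $[c_3,c_1)$. A zero in $(0,c_3)$ would give $G'(c_3)\ge0$, so $G$ has no zero in $(0,c_1)$. Every state is therefore $(0,0,c_3)$ or of the form $(c_1,y,y)$, and both types occur. On $V_6$ we have $e_{24}=0$, so $L_6(z)=\mathbb E(\zeta\cdot z)^2$. Its kernel is spanned by
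$$\big(1/\rho(c_1),\,-1,\,1/\rho(c_3),\,-1\big)\in K_6,$$
and $d$ is $6$-critical. By reflection, $d$ is $7$-critical if $G$ has a zero in $(0,c_3]$.

Otherwise the states are $(c_1,1,1)$, $(0,0,c_3)$ and at most one point $(y,y,y)$ with $c_3<y<c_1$. Without the third state, $d$ is $6$-critical as above. With it, $L_5(z)=\mathbb E(\zeta\cdot z)^2$ has its kernel spanned by
$$\big(1,\,-\rho(c_1),\,\rho(y)/\rho(c_3),\,-\rho(y)\big)\in K_5,$$
and $d$ is $5$-critical. ∎

We can now state the main result of this section.

**Theorem 3.5.** *Let $j\in\{1,2,3\}$, and let the two values $d_i$, $i\ne j$, form an attainable pair.*

1. *Suppose the pair is interior to the set of attainable pairs. For each $r\in\{0,\dots,7\}$ there is at most one value $d_j=\theta_r$ that makes $d$ $r$-critical. The exact lower bound at $a_j$ is the largest of the two one-value lower bounds and the existing $\theta_r$ whose row has $j$-th sign $+$. The exact upper bound is the smallest of the two one-value upper bounds and the existing $\theta_r$ whose row has $j$-th sign $-$.*
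2. *For a boundary pair, the exact bounds are the limits of those in (1) along any segment from an interior pair.*
3. *In both cases the bounds have degree at most four over the field generated by $a_1,a_2,a_3$ and the two values. In particular, they are expressible by radicals.*

*Proof.* (1) The function $\Lambda$ is strictly increasing in $d_2$ and strictly decreasing in $d_1$ and $d_3$. So $\theta_0$ is unique, and by Proposition 3.1 it is a bound of the stated type.

Let $r\ge1$, and let $\theta$ be an $r$-critical value with kernel vector $z\in K_r$. For arbitrary $d_j$ we have $L_r(z)=\mu_j(z)(d_j-\theta)$. This is nonnegative if $d$ is attainable or $r$-critical, and the sign of $\mu_j$ is constant on $K_r$. Hence $\theta$ is unique and is a bound of the stated type.

The attainable values of $d_j$ form a nondegenerate interval, because the prescribed pair is interior. Let $\theta$ be an endpoint. By Proposition 3.4, either $\theta$ is some $\theta_r$, or it forms a boundary pair with a prescribed value $d_i$. In the second case $\theta$ is a one-value bound, since $a_i^2<d_i<a_i$. The left endpoint cannot be an upper bound, nor the right endpoint a lower bound. This proves the formulas.

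(2) As a function of the pair, the lower bound is convex and lower semicontinuous. It is therefore continuous on closed segments. The same holds for the negative of the upper bound.

(3) The one-value bounds satisfy equations of degree at most two. For $r\ge1$, the determinant of $L_r$ on $V_r$ has degree at most three in $d_j$, because the form $\mu_j$ has rank at most three. The value $\theta_r$ is a simple root of it, since the kernel is one-dimensional and $\mu_j(z)\ne0$. The value $\theta_0$ is a root of $\sigma_2^2-\sigma_1^2-\sigma_3^2-2p_2p_3$ or of
$$\prod_{\pm,\pm}\big((\sigma_2\pm\sigma_1)(\sigma_2\pm\sigma_3)-p_2p_3\big).$$
Both are polynomials in the data, and as polynomials in $d_j$ they are nonzero and of degree at most four. This settles interior pairs.

Join a boundary pair to a rational interior pair by a segment with parameter $\tau\in[0,1]$. One of the finitely many polynomials above is nonzero and is satisfied by the bound along a sequence $\tau\to0$. Divide it by the largest possible power of $\tau$ and pass to the limit. This gives a nonzero equation of degree at most four. ∎

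The following example shows that the cubic equations are needed.

**Example 3.6.** Let $(a_1,a_2,a_3)=(\frac9{20},\frac12,\frac{11}{20})$, $d_1=\frac3{10}$ and $d_3=\frac{81}{200}$, and write $d_2=\frac{41+g}{200}$. The matrix of $200L_3$ is
$$\begin{bmatrix}60&0&30-g&g\\0&g-19&0&29-g\\30-g&0&g-20&0\\g&29-g&0&61\end{bmatrix}.$$
Its determinant is $-100(2g^3-180g^2+4899g-42000)$. The cubic has no root modulo $13$, so it is irreducible. At its root $g\approx21.504$ the leading $3\times3$ block is positive definite, and the kernel is spanned by a vector $\approx(1,1.67,-5.65,-0.56)$ of $K_3$. So $\theta_3\approx0.31252$ is a lower bound for $d_2$. The matrix of $L_3$ is then a mass matrix with diagonal values $d$, so the bound is attained by (CP). The larger one-value lower bound is approximately $0.31244$.

## 4. Positive semidefinite mass matrices and three prescribed values

For $m\le3$, (CP) shows that the diagonal values of any symmetric copula with a positive semidefinite mass matrix are attainable. We show that this fails for $m=4$. Positive semidefinite matrices supported on a pentagon are the classical examples that are not completely positive [4]. Here the pentagon is placed so that the diagonal section alone detects the obstruction.

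**Proposition 4.1.** *Let $A$ be the checkerboard copula with mass matrix*
$$M=\frac1{13856}\begin{bmatrix}3125&0&0&1250&625\\0&625&25&0&1250\\0&25&6&25&0\\1250&0&25&625&0\\625&1250&0&0&3125\end{bmatrix},$$
*and let $a_1,\dots,a_4$ be its interior splitting points. Then $M$ is positive semidefinite. Any three of the values $A(a_i,a_i)$ are attainable, but all four together are not.*

*Proof.* Consider the planar vectors
$$z_1=(-4,\tfrac14),\quad z_2=(-8,-\tfrac34),\quad z_3=(0,\tfrac{25}4),\quad z_4=(8,-\tfrac34),\quad z_5=(4,\tfrac14).$$
We have $\sum_lM_{kl}z_l=0$ for every $k$, so $M$ has rank at most three. Its leading $3\times3$ block is positive definite, so $M$ is positive semidefinite. Merging two adjacent cells preserves this property. By (CP), any three of the values are attainable.

Take $\mu=(-81,113,113,-81)$. Then $e_{kl}=0$ for $kl\in\{14,34,23,25,15\}$, while
$$e_{12}=e_{45}=98,\qquad e_{13}=e_{35}=20,\qquad e_{24}=30 .$$
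Equation (1) gives $L=0$.

Suppose $X$ represents the four values. By (2), every state satisfies $\sum\zeta_kz_k=0$, and $\zeta_k\zeta_l=0$ whenever $e_{kl}>0$. The pairs with $e_{kl}=0$ form a pentagon, so at most two of the $\zeta_k$ are nonzero. But any two of the vectors $z_k$ are linearly independent, a contradiction. ∎

In particular, implication (P4) of [8], which asks whether positive semidefiniteness puts a checkerboard copula in the range of $\Psi$, fails even for diagonal sections.

## 5. Upper bounds that cannot be expressed by radicals

In this section there are $n+1$ points, where $n\ge3$, and all values except $d_n$ are prescribed. We first construct a family of extremal vectors.

**Proposition 5.1.** *Let*
$$0<\gamma<\alpha_n<\dots<\alpha_2<t<\beta_n<\dots<\beta_2<1,$$
*and suppose that for some $w$*
$$\alpha_j\beta_j-t(\alpha_j+\beta_j)+w=0,\qquad2\le j\le n.\tag{4}$$
*Let $X$ in $\Sigma_{n+1}$ have the states $(0,\dots,0,\gamma)$ and $(\alpha_j,\dots,\alpha_j,\beta_j,\dots,\beta_j)$, $2\le j\le n$, where the first $\beta_j$ is in position $j$. Put $a_i=\mathbb EX_i$ and $d_i=\mathbb EX_i^2$. Then $d_n$ is the exact upper bound at $a_n$, given the other $n$ values.*

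*Proof.* Put $\phi(x)=x^2-2tx+w$ and $\lambda_j=(\beta_j-t)/(\beta_j-\alpha_j)\in(0,1)$. Equation (4) gives $w>t^2$ and
$$\phi(x)=\lambda_j(x-\alpha_j)^2+(1-\lambda_j)(x-\beta_j)^2,\qquad\lambda_j=\frac{w-t^2}{\phi(\alpha_j)} .$$
In particular $\lambda_2>\dots>\lambda_n$. Define
$$q(x)=\phi(x_n)+\sum_{j=2}^n\lambda_j\big((x_{j-1}-\alpha_j)^2-(x_j-\alpha_j)^2\big).$$
For fixed $x_1$ and $x_n$, this is concave in $(x_2,\dots,x_{n-1})$. Its minimum is thus attained when the sequence jumps from $x_1$ to $x_n$ in one step. Hence, for some $k$,
$$q(x)\ge\phi(x_n)+\lambda_k\big((x_1-\alpha_k)^2-(x_n-\alpha_k)^2\big)\ge0 .$$
If $x_n\le\gamma$, the same estimate gives
$$q(x)\ge\phi(x_n)=(t-x_n)^2+w-t^2\ge w(1-x_n/\gamma)^2 .$$
Considering $x_n\le\gamma$ and $x_n>\gamma$ separately, we see that
$$Q(x)=q(x)+\frac w{\gamma^2}\big((x_{n+1}-\gamma)^2-(x_n-\gamma)^2\big)$$
is nonnegative on $\Sigma_{n+1}$. It vanishes at every state of $X$ and has no mixed terms. The coefficient of $x_n^2$ is $1-\lambda_n-w/\gamma^2<0$.

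Let $X'$ represent the same prescribed values, with $d_n'$ in place of $d_n$. Then
$$0\le\mathbb EQ(X')-\mathbb EQ(X)=(1-\lambda_n-w/\gamma^2)(d_n'-d_n),$$
so $d_n'\le d_n$. ∎

To avoid fractions, from now on we multiply the coordinates of the states by $\frac32$ and their probabilities by $8$. Then $\beta_2<\frac32$ is required, and the weighted first and second moments are $12a_i$ and $18d_i$.

Fix rational numbers $2=s_2>s_3>\dots>s_{n-1}>\frac32$. Put $b_2=2$ and $b_3=\dots=b_{n-1}=\varepsilon$. For $2\le j\le n-1$ let
$$h_j^2=s_j^2-4ts_j+4w,\qquad\alpha_j=\frac{s_j-h_j}2,\qquad\beta_j=\frac{s_j+h_j}2,\qquad\pi_j=\frac{b_j}{h_j}.\tag{5}$$
Furthermore, let
$$\eta_1=2-\sum_{j=2}^{n-1}\pi_j\alpha_j,\qquad\eta_2=1-\sum_{j=2}^{n-1}\pi_j\alpha_j^2,$$
$$\alpha_n=\frac{\eta_2}{\eta_1},\qquad\pi_n=\frac{\eta_1^2}{\eta_2},\qquad\beta_n=\frac{w-t\alpha_n}{t-\alpha_n},$$
$$P=\pi_n(\beta_n-\alpha_n),\qquad U=\pi_n(\beta_n^2-\alpha_n^2),\qquad R=\Big(8-\sum_{j=2}^n\pi_j\Big)^{-1}.$$
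Then (4) holds. Give the $j$-th state the weight $\pi_j$. Give the state $(0,\dots,0,\gamma)$ the weight $1/R$, and put $\gamma=vR$ with a new parameter $v$.

We call real parameters *admissible* if the weights are positive and the rescaled inequalities of Proposition 5.1 hold. The resulting data are
$$\begin{aligned}
12a_1&=2,&18d_1&=1,\\
12p_j&=b_j,&18(d_j-d_{j-1})&=b_js_j\qquad(2\le j\le n-1),\\
12p_n&=P,\quad12p_{n+1}=v,&18(d_{n+1}-d_{n-1})&=D:=U+v^2R,
\end{aligned}\tag{6}$$
and the exact upper bound at $a_n$ is $d_{n-1}+U/18$.

**Proposition 5.2.** *Prescribe the values $\frac1{18},\frac5{18},\frac{13}{36}$ at the points $\frac16,\frac13,\frac12$. The exact upper bound at $\frac5{12}$ is*
$$\frac{13}{36}-\frac{y_0^2-3y_0+1}{18\,(5y_0^2-16y_0+8)}\approx0.3464,$$
*where $y_0\approx2.342$ is a root of*
$$f(y)=7y^5-74y^4+287y^3-504y^2+394y-112 .$$
*This bound has degree five and Galois group $S_5$ over $\mathbb Q$.*

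*Proof.* Take $n=3$ and $y=\pi_2$. Then
$$\alpha_2=1-\frac1y,\qquad\beta_2=1+\frac1y,\qquad\eta_1=3-y,\qquad\eta_2=3-y-\frac1y .$$
The condition $P=1$ means $\beta_3=\alpha_3+1/\pi_3$. The two equations (4) then determine $t$ and $w$ as rational functions of $y$, and
$$U=\frac{(3y-y^2-1)(7-2y)}{y(3-y)^2},\qquad R=\frac{y^2-3y+1}{5y^2-16y+8}.$$
Consequently,
$$U+R-\frac32=\frac{f(y)}{2y(3-y)^2(5y^2-16y+8)} .$$
Since $f(2.34)<0<f(2.35)$, there is a root $y_0$ between these numbers. At this root, with $v=1$,
$$(\gamma,\alpha_3,\alpha_2,t,\beta_3,\beta_2)\approx(0.26,\,0.35,\,0.57,\,0.66,\,0.88,\,1.43),$$
and the weights are approximately $2.34$, $1.87$ and $3.78$. So the parameters are admissible. With $(P,v,D)=(1,1,\frac32)$, equations (6) give the stated data and bound.

The factorizations of $f$ into irreducible polynomials modulo $3$ and $5$ are
$$f\equiv(y^2+1)(y^3+y^2+y+2)\pmod3,$$
$$f\equiv2(y+2)(y^4+y^3+4y^2+2)\pmod5 .$$
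Together they show that $f$ is irreducible over $\mathbb Q$. By Dedekind's theorem, its Galois group contains an element of cycle type $(2,3)$, whose cube is a transposition. A transitive subgroup of $S_5$ containing a transposition is $S_5$. Finally, $R(y_0)$ is irrational, since otherwise $y_0$ would have degree at most two. As $5$ is prime, the bound generates $\mathbb Q(y_0)$. ∎

For general $n$ we perturb this example. Let $\mathcal S$ be the complex surface with coordinates $t,w,h_2,\dots,h_{n-1}$ given by the equations for $h_j^2$ in (5). Their right-hand sides are pairwise nonproportional linear polynomials. Hence $\mathcal S$ is irreducible, and its function field $F$ is Galois over $\mathbb C(t,w)$, with the group of all sign changes of the $h_j$. We call a solution of two equations on $\mathcal S$ *nondegenerate* if all $h_j$ are nonzero there and the Jacobian determinant is nonzero.

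**Lemma 5.3.** *For all sufficiently small $\varepsilon>0$ the following hold.*

1. *The equations $P=1$, $U+R=\frac32$ have at least $5\cdot2^{n-3}$ nondegenerate solutions. One of them is real and, with $v=1$, admissible.*
2. *There is a point of $\mathcal S$ at which all $h_j$ are nonzero, $t\eta_1\ne0$, and the functions $w,\eta_2$ vanish and are local coordinates.*

*Proof.* First let $\varepsilon=0$. Then $\eta_1,\eta_2,P,U,R$ are the functions of the case $n=3$, and $w=2t-\alpha_2\beta_2$. In the coordinates $(y,t)$ we have
$$\beta_n=2-\alpha_n-\frac{(\alpha_n-\alpha_2)(\alpha_n-\beta_2)}{t-\alpha_n}.$$
So $\partial P/\partial t\ne0$ at the solution of Proposition 5.2. Since $y_0$ is a simple root of $f$, the Jacobian determinant is nonzero.

At this solution $w>t^2$, so all $h_j$ can be taken positive. The numbers $\alpha_j$ and $\beta_j$ increase strictly with $s_j$, and $\alpha_n+\beta_n<\frac32$. Thus the inequalities of Proposition 5.1 hold. Moreover $t,w\in\mathbb Q(y_0)$. The five conjugates of $y_0$ and the $2^{n-3}$ choices of signs of $h_3,\dots,h_{n-1}$ give $5\cdot2^{n-3}$ nondegenerate solutions.

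For (2), take $w=0$ and $y^2-3y+1=0$. This is a simple zero of $\eta_2=3-y-1/y$, and $\eta_1\ne0$. The number $t=(1-y^{-2})/2$ is irrational, so $t\ne0$ and $h_j^2=s_j(s_j-4t)\ne0$.

By the implicit function theorem all these points persist for small $\varepsilon$. For $\varepsilon>0$ the new weights at the chosen real solution are positive. ∎

Fix a rational $\varepsilon$ as in Lemma 5.3.

**Lemma 5.4.** *We have $F=\mathbb C(P,U,R)$, and $\mathbb C(P)$ is algebraically closed in $F$.*

*Proof.* Put $P_j=\pi_j(\beta_j-\alpha_j)$ and $U_j=\pi_j(\beta_j^2-\alpha_j^2)$. By (4),
$$d(\pi_j\alpha_j^2)-2t\,d(\pi_j\alpha_j)+w\,d\pi_j=-\frac{t-\alpha_j}{\beta_j-\alpha_j}\,(dU_j-2\beta_j\,dP_j),$$
since both sides equal $(t-\alpha_j)\big((\beta_j-\alpha_j)\,d\pi_j-2\pi_j\,d\alpha_j\big)$. The sums $\sum_{j=2}^n\pi_j\alpha_j$ and $\sum_{j=2}^n\pi_j\alpha_j^2$ are constant, and so are $P_j$ and $U_j$ for $j<n$. Summing over $j$ gives
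$$\frac w{R^2}\,dR=-\frac{t-\alpha_n}{\beta_n-\alpha_n}\,(dU-2\beta_n\,dP).\tag{7}$$

By (7) and Lemma 5.3(1), $P$ and $U$ are algebraically independent. The partial derivatives of $R$ with respect to them lie in $F'=\mathbb C(P,U,R)$. Their ratio shows that $\beta_n\in F'$. Then $\alpha_n=U/P-\beta_n$ and $\pi_n$ lie in $F'$. By (7), so does
$$\frac w{t-\alpha_n}=\alpha_n+\beta_n+\frac{\alpha_n^2}{t-\alpha_n}.$$
Hence $t,w\in F'$. Finally, $F'$ contains $\sum_{j<n}b_j/h_j=8-1/R-\pi_n$, which is fixed by no nontrivial sign change. Therefore $F'=F$.

For the second claim, write
$$P=\frac{\eta_2-2t\eta_1+\eta_1^2\,w/\eta_2}{t-\eta_2/\eta_1}.$$
The order of vanishing at the point of Lemma 5.3(2) defines a valuation of $F$. Its residue field is $\mathbb C(\tau)$, where $\tau$ is the residue of $w/\eta_2$. The residue of $P$ is $(\eta_1^2\tau-2t\eta_1)/t$, with $t$ and $\eta_1$ evaluated at that point, and it generates $\mathbb C(\tau)$. So the valuation is trivial on $\mathbb C(P)$, and hence on the algebraic closure of $\mathbb C(P)$ in $F$. This closure embeds into $\mathbb C(\tau)$, onto which $\mathbb C(P)$ already maps. It therefore equals $\mathbb C(P)$. ∎

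We are ready for the main result of this section.

**Theorem 5.5.** *For every $n\ge3$ there are rational points $0<a_1<\dots<a_{n+1}<1$ and $n$ jointly attainable rational values $d_i$, $i\ne n$, such that the exact upper bound at $a_n$ is an algebraic number of degree $N\ge5\cdot2^{n-3}$ with Galois group $S_N$. In particular, it is not expressible by radicals.*

*Proof.* Let $v$ be an indeterminate and $D=U+v^2R$. Let $N$ be the degree of $F(v)$ over $\mathbb C(P,v,D)$. By Lemma 5.3(1), the map $(P,v,D)$ on $\mathcal S\times\mathbb C$ is a local isomorphism at $5\cdot2^{n-3}$ points of one fibre. Hence $N$ is finite and $N\ge5\cdot2^{n-3}$.

Since $R=(D-U)/v^2$, Lemma 5.4 shows that $U$ generates this extension. Let $\Phi$ be its minimal polynomial. The surface and the functions are defined over $\mathbb Q$, so $\Phi$ has coefficients in $\mathbb Q(P,v,D)$.

Let $k$ be an algebraic closure of $\mathbb C(P)$. By Lemma 5.4, the algebraic relation between $U$ and $R$ over $\mathbb C(P)$ defines a plane curve $\Gamma$ that is irreducible over $k$. The roots of $\Phi$ are the $U$-coordinates of the points where $\Gamma$ meets the line $U+v^2R=D$. In particular, $\Gamma$ has degree $N$.

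By (UP), the intersection of $\Gamma$ with the generic line $U+cR=D$ has Galois group $S_N$ over $k(c,D)$. The substitution $c=v^2$ replaces this group by a subgroup of index at most two. A general tangent line has $c\ne0$, where the substitution is unramified. So the subgroup still contains a transposition, and it equals $S_N$. Thus $\Phi$ has Galois group $S_N$ over $k(v,D)$, and hence over $\mathbb Q(P,v,D)$.

By Lemma 5.3(1) and the inverse function theorem, every real triple $(P,v,D)$ near $(1,1,\frac32)$ comes from admissible parameters. By (H), we can choose such a triple rational and such that the specialization of $\Phi$ has Galois group $S_N$. The data (6) are then rational. By Proposition 5.1 the exact upper bound is $d_{n-1}+U/18$, where $U$ is a root of this specialization. ∎

## 6. Concluding remarks

The exact bounds for the diagonal section of $\Psi(C)$ have degree at most two over the data for one prescribed value, and at most four for two. For $n\ge3$ values the upper bound can have degree at least $5\cdot2^{n-3}$ and a nonsolvable Galois group. The proof of Theorem 5.5 shows that the group is $S_N$ also over $\mathbb C(P,v,D)$. Hence on an open set of these three parameters no formula in radicals describes the upper bound, even piecewise and with arbitrary complex constants.

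We have not determined the largest degree that occurs for $n$ values. Our nonsolvable examples concern upper bounds, and we have not computed the Galois groups of the lower bounds. It would also be interesting to know how large the gap between the exact bounds and those given by positive semidefiniteness can be.
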